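\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Factor Splitting in Tree-Embedded Bayesian Factor Models:\\ Sharp Rates for Logistic-Tree Normal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree-embedded factor models summarize categorical distributions observed at $M$ locations by a few factors, whose number is read from the spectrum of the loading matrix. Awaya, Sasaki, Sugasawa and Kobayashi (2026) proved that the posterior recovers the distributions. We show that this guarantee cannot be extended to the number of factors, and we find the exact order of the failure. Suppose that the true logits on a fixed tree with at least four leaves are i.i.d.\ nondegenerate Gaussian vectors with known mean, and that each location has at least $M$ counts. Then the non-spatial infinite factor model with its default hyperparameters selects a number of factors of order $M^{2/3}/\log M$, even if one true factor explains $99\%$ of the variation. With $\nu$ degrees of freedom in the local shrinkage prior, the order is $M^{2/\nu}/\log M$ for $2<\nu<6$ and $M^{1/3}$ for $\nu\ge6$. For $2<\nu\le6$ and polynomially bounded counts, the exponent $2/\nu$ also governs the variance contributions of the factors in the spatial model, on any adjacency graph, when the truth has exactly one Gaussian autoregressive factor. In the non-spatial setting, applying the selection rule to the fitted logits in place of the loadings restores consistency.
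\end{abstract}

\section{Introduction}

When many categorical distributions are observed, such as the age and gender compositions of the districts of a city, one wants to know how many patterns account for their differences. \citet{awaya} address this question by mapping each distribution to its logits on a binary tree, as in the logistic-tree normal model of \citet{wang}, and giving these vectors the infinite factor prior of \citet{bd}. They allow spatial dependence through a simultaneous autoregressive (SAR) prior. Following \citet{devito}, they choose the number of factors from the eigenvalues of $\Lambda\Lambda^\top$, where $\Lambda$ is the loading matrix.

Their theory gives consistency for the distributions when the number $M$ of locations is fixed. Their main argument for the model, however, is parsimony: a Dirichlet process mixture uses more than a hundred clusters on data that they summarize by four factors. It is therefore natural to ask whether consistency extends to the selected number of factors, or at least whether this number stays bounded as locations are added.

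We give a negative answer for the logistic-tree normal model itself. Under the assumptions of Section~\ref{sec:assumptions}, the number selected by the non-spatial infinite model has exact order
\begin{equation}
\kappa_0=\begin{cases} M^{2/\nu}/\log M, & 2<\nu<6,\\ M^{1/3}, & \nu\ge 6,\end{cases}
\label{eq:rate}
\end{equation}
where $\nu$ is the degrees of freedom of the local shrinkage prior. The default is $\nu=3$. Thus the selected number eventually exceeds the number of categories, and no fixed $\nu>2$ brings it below order $M^{1/3}$.

The cause lies in the way the prior is used. Locations play the role of variables and tree nodes play the role of samples, so that the application of \citet{awaya} has $452$ variables and $15$ samples. Each column of $\Lambda$ then has many entries, and the data can detect that they do not follow their Student-$t$ prior. The posterior responds by splitting a true factor into many small ones, whose sum is nearly Gaussian. Heuristically, using $\kappa$ factors costs order $\kappa$ in log prior mass, and for $\nu=3$ it leaves a log-likelihood deficit of order $M\kappa^{-1/2}(\log\kappa)^{-3/2}$. Balancing the two gives \eqref{eq:rate}.

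This balance does not by itself determine the spectrum of $\Lambda\Lambda^\top$. A large column of $\Lambda$ can be hidden from the likelihood by a small factor, and large loadings can cancel. Such configurations have only polynomially small prior probability, so the usual testing argument does not exclude them. We control the first by integration by parts along the multiplicative gamma process, and the second by a leave-one-out comparison.

The closest earlier work known to us is that of \citet{maliu}. For Gaussian factor models with a fixed number of columns, they show that diffuse spike-and-slab priors inflate the magnitude of the loadings when nonzero loadings per column outnumber the samples. Our effect arises in a similar regime, but it concerns the number of factors, and it occurs although every column has a free scale. \citet{ohnkim} and \citet{ohnlinkim} obtain consistent factor dimensionality for sparse Gaussian models under other priors as the sample size grows, and \citet{durante} studies how the hyperparameters of the multiplicative gamma process affect shrinkage. For mixtures, \citet{miller} prove inconsistency for the number of components, and \citet{cai} show that this number diverges when the component family is misspecified. Our theorem is a factor analogue of the latter phenomenon, with matching upper and lower bounds.

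Two ingredients are adapted from the literature. We combine prior mass bounds with tests as in \citet{ggv}. We also need a rate in the central limit theorem for heavy-tailed Gaussian scale mixtures. \citet{bcg} obtained rates of this type for the relative entropy of a sum with respect to the Gaussian law. We need the opposite direction and unequal summands, and prove that bound directly.

Section~\ref{sec:model} recalls the model and the selection rule. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{app:proofs}.

\section{Tree-Embedded Factor Models and the Selection of Factors}
\label{sec:model}

\subsection{Logistic-tree embedding and the infinite factor prior}

Let $T$ be a binary tree on $N+1$ categories, with set of internal nodes $\mathcal N(T)$. The children of $A\in\mathcal N(T)$ are $A_l$ and $A_r$. The map
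\[
\mathcal E_T(P)=\bigl\{\log (P(A_l)/P(A_r))\bigr\}_{A\in\mathcal N(T)}
\]
is a bijection from the positive distributions onto $\mathbb R^N$. In the model of \citet{awaya}, the count vectors $Y=(Y_1,\dots,Y_M)$ are conditionally independent, with
\begin{equation}
Y_i\sim\mathrm{Multinomial}\bigl(n_i,\mathcal E_T^{-1}(\psi_i)\bigr),\qquad
\psi_i=\mu+\sum_{k=1}^K\lambda_{ik}\eta_k .
\label{eq:model}
\end{equation}
Here $\mu$ is fixed, $K\le\infty$ is the truncation level, and $\eta_k\sim\mathrm N(0,I_N)$. The columns of $\Lambda=(\lambda_{ik})$ are
\[
\Lambda_{\cdot k}=\tau_k^{-1/2}(I_M-\rho_kW)^{-1}t_{\cdot k},\qquad
t_{ik}=w_{ik}^{1/2}z_{ik},\qquad \tau_k=\delta_1\cdots\delta_k ,
\]
where $z_{ik}\sim\mathrm N(0,1)$, $w_{ik}^{-1}\sim\mathrm{Gamma}(\nu/2,\nu/2)$, $\delta_1\sim\mathrm{Gamma}(a_1,1)$ and $\delta_k\sim\mathrm{Gamma}(a_2,1)$ for $k\ge2$. The matrix $W$ is nonnegative with row sums at most one. In the \emph{spatial model}, $\rho_k$ has a fixed normal prior truncated to $(-1+c_\rho,1-c_\rho)$, where $0<c_\rho<1$. In the \emph{non-spatial model}, which \citet{awaya} also fit, $\rho_k=0$. The variables $\eta_k,z_{ik},w_{ik},\delta_k,\rho_k$ are independent under the prior $\Pi$.

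Each $t_{ik}$ is Student-$t$ with variance $\sigma^2=\nu/(\nu-2)$. The law of the data depends on $(\tau,\eta)$ only through the scaled factors
\[
b_k=\tau_k^{-1/2}\eta_k .
\]
In the non-spatial model, given $b=(b_k)$, the vectors $\psi_i-\mu=\sum_kt_{ik}b_k$ are i.i.d. Their law is the mixture of $\mathrm N(0,V)$ over
\begin{equation}
V=\sum_kw_kb_kb_k^\top,
\label{eq:V}
\end{equation}
where the $w_k$ are independent copies of $w_{11}$.

\subsection{Selecting the number of factors}

Let $\ell_1\ge\dots\ge\ell_M$ be the eigenvalues of $\Lambda\Lambda^\top$, and let $\bar\ell_j=E[\ell_j\mid Y]$ be their posterior means. For $\gamma\in(0,1)$, the selected number of factors is
\[
K^*_\gamma=\min\Bigl\{m:\ \sum_{j\le m}\bar\ell_j\ge\gamma\sum_{j\le M}\bar\ell_j\Bigr\}.
\]
The application in \citet{awaya} uses the threshold $90\%$. They also describe a variant that counts the eigenvalues whose individual share exceeds a threshold such as $5\%$. We treat both rules.

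\section{Theoretical properties of the selected factors}
\label{sec:theory}

\subsection{Assumptions on the prior and the true data-generating process}
\label{sec:assumptions}

The true logits $\psi_i^{(0)}$ are random, and given them the counts are multinomial as in \eqref{eq:model}. We write $P_0$ for the resulting law. Limits are taken as $M\to\infty$.

\begin{assumption}\label{as:prior}
The hyperparameters are fixed and satisfy $\nu>2$, $a_2>2$ and $a_1\ge a_2-1$.
\end{assumption}

The first two conditions are those of \citet{awaya}. Their default $(\nu,a_1,a_2)=(3,2.1,3.1)$ satisfies all three.

\begin{assumption}\label{as:iid}
The tree is fixed, $N\ge3$, and $n_i\ge M$ for every $i$. The vectors $\psi_i^{(0)}$ are i.i.d.\ $\mathrm N(\mu,\Sigma_0)$, where $\mu$ is the vector in \eqref{eq:model} and $\Sigma_0$ is fixed and positive definite. The non-spatial model is fitted, with $K=\infty$ or with $K=K_M\to\infty$.
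\end{assumption}

The example to keep in mind is $\Sigma_0=\eta^{(0)}\eta^{(0)\top}+s^2I_N$ with $s$ small, in which one factor explains almost all of the variation.

\subsection{Exact order of the number of selected factors}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:prior} and \ref{as:iid} hold, and put $\kappa=\min\{K,\lceil\kappa_0\rceil\}$ with $\kappa_0$ as in \eqref{eq:rate}. For all $\gamma,\epsilon\in(0,1)$ there is $C<\infty$ such that
\[
\liminf_{M\to\infty}P_0\bigl(\kappa/C\le K^*_\gamma\le C\kappa\bigr)\ge1-\epsilon .
\]
Moreover, $\bar\ell_1/\sum_j\bar\ell_j\to0$ in $P_0$-probability.
\end{thm}

The order does not depend on $\gamma$, on $\Sigma_0$, or on the global shrinkage parameters. If the model is truncated below $\kappa_0$, the cumulative rule returns a number proportional to the truncation level. By the last assertion, the rule based on individual shares selects no factor at all, with probability tending to one.

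The posterior nevertheless fits the covariance of the logits correctly. Define
\[
\Sigma_\psi=\frac1M\sum_{i=1}^M(\psi_i-\mu)(\psi_i-\mu)^\top .
\]

\begin{prop}\label{prop:repair}
Under Assumptions~\ref{as:prior} and \ref{as:iid}, $E[\,\|\Sigma_\psi-\Sigma_0\|_F\mid Y]\to0$ in $P_0$-probability.
\end{prop}

Hence the posterior means of the ordered eigenvalues of $\Sigma_\psi$ converge to those of $\Sigma_0$. Applied to them, the cumulative rule consistently finds the number of principal components of $\Sigma_0$ needed to reach the share $\gamma$, provided that no cumulative share equals $\gamma$. This change affects only the post-processing.

\subsection{Spatial correlation and an exact one-factor truth}

Splitting also occurs under the SAR prior, with a truth of rank one, and on growing trees. Here we measure a factor by the variance that it contributes. Given $(\tau,\eta,\rho)$, the prior variance of $\lambda_{ik}\eta_k(A)$ lies between $\sigma^2b_k(A)^2/4$ and $\sigma^2b_k(A)^2/c_\rho^2$, by \eqref{eq:green} below.

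\begin{assumption}\label{as:sar}
For fixed $\zeta>0$ and $C_0<\infty$, we have $N\le M^{1-\zeta}$ and $M\le n_i\le M^{C_0}$. The truth is
\[
\psi_i^{(0)}=\mu+\lambda_i^{(0)}\eta^{(0)},\qquad (I_M-\rho_0W)\lambda^{(0)}\sim\mathrm N(0,I_M),
\]
where $|\rho_0|<1-c_\rho$ is fixed and the entries of $\mu$ and $\eta^{(0)}$ are bounded by $C_0$ in absolute value. The spatial model is fitted with $K=\infty$.
\end{assumption}

\begin{thm}\label{thm:sar}
Let Assumptions~\ref{as:prior} and \ref{as:sar} hold with $\nu\le6$, and let $\beta>(2\nu+2)/(\nu-2)$. The following quantities tend to zero in posterior probability, in $P_0$-probability:
\begin{enumerate}
\item[(i)] the sum of the $m$ largest values of $b_k(A)^2$, for any internal node $A=A_M$ of bounded depth and any $m\le(M/N)^{2/\nu}(\log M)^{-\beta}$;
\item[(ii)] the sum of $|b_k|^2$ over $k>M^{2/\nu}(\log M)^2$, if $N$ is fixed.
\end{enumerate}
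\end{thm}

In the truth, a single factor contributes variance at least $\eta^{(0)}(A)^2/4$ at every location. For a fixed tree and fixed $\eta^{(0)}\neq0$, no set of $M^{2/\nu}(\log M)^{-\beta}$ posterior factors contributes a fixed fraction of the true variance, while all factors beyond the first $M^{2/\nu}(\log M)^2$ are jointly negligible. No condition is placed on the geometry of $W$.

\section{Discussion}
\label{sec:discussion}

In the setting of Theorem~\ref{thm:main}, the number of selected factors reflects the tails of the local shrinkage prior and the number of locations. The matrix $\Lambda\Lambda^\top$ describes the dependence among locations when the factors are drawn from their prior, but its posterior spectrum need not describe the fitted logits. Proposition~\ref{prop:repair} gives a summary that does.

The results are asymptotic and concern the exact posterior. They do not show that the four factors reported for the Tokyo data are spurious, and they do not say how quickly a Gibbs sampler reaches the split configurations. We have assumed Gaussian true logits and a known $\mu$, whereas in practice $\mu$ is an empirical average. For the spatial model we have bounded variance contributions, up to logarithmic factors in the number of factors, and the order of $K^*_\gamma$ remains open.

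\appendix

\section{Proofs of theoretical properties}
\label{app:proofs}

Positive constants $c,C$ do not depend on $M$ or $K$, and $M$ is taken sufficiently large. We write $|\cdot|$ for the Euclidean norm and $v_k=1/\tau_k$. Under Assumption~\ref{as:prior},
\begin{equation}
\Pr(w_k>x)\asymp\min(1,x^{-\nu/2}),\qquad Ew_k=\sigma^2,\qquad Ev_k\le C(a_2-1)^{-k}.
\label{eq:basic}
\end{equation}

\subsection{Change of measure and Gaussian approximation}

Let $\PP$ be the joint law of parameters and data under the Bayesian model. Let $p_0$, $p_\Pi$ and $p_{b,\rho}$ be the mass functions of $Y$ under $P_0$, under $\PP$, and under $\PP$ given $(b,\rho)$. Define
\[
d\QQ=\frac{p_0(Y)}{p_\Pi(Y)}\,d\PP .
\]
Under $\QQ$, the data come from $P_0$ and the parameters are a posterior draw.

\begin{lem}\label{lem:transfer}
Let $R\ge1$. Suppose that $\Pi(\cA)\ge e^{-CR}$ and that $D_{KL}(p_0\|p_{b,\rho})\le CR$ for $(b,\rho)\in\cA$. For each $\epsilon>0$ there is $L$, depending only on $C$ and $\epsilon$, such that $\cD_0=\{p_0(Y)\le e^{LR}p_\Pi(Y)\}$ has $P_0$-probability at least $1-\epsilon$. For every event $\cD\subset\cD_0$ and every $X\ge0$,
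\begin{equation}
E_\QQ[X\one_\cD]\le e^{LR}E_\PP[X\one_\cD].
\label{eq:transfer}
\end{equation}
\end{lem}

\begin{proof}
Restricting the prior to $\cA$ and using Jensen's inequality gives $D_{KL}(p_0\|p_\Pi)\le2CR$. The negative part of $\log(p_0/p_\Pi)$ has $P_0$-mean at most one. Markov's inequality applied to the positive part proves the first claim, and \eqref{eq:transfer} follows from the definition of $\QQ$.
\end{proof}

Put
\[
r(\kappa)=\begin{cases}\kappa^{1-\nu/2}(\log\kappa)^{-\nu/2},&2<\nu<6,\\ \kappa^{-2},&\nu\ge6.\end{cases}
\]
Let $\varphi_V$ be the density of $\mathrm N(0,V)$, and let $\varphi=\varphi_I$.

\begin{lem}\label{lem:clt}
Fix $d$ and $C_1$. Let $(b_k)$ be a finite or infinite sequence in $\mathbb R^d$ with
\[
\max_k|b_k|^2\le C_1/\kappa,\qquad \Bigl\|\sigma^2\sum_kb_kb_k^\top-I\Bigr\|_F\le C_1/\kappa .
\]
For large $\kappa$, the density $g$ of $\sum_kt_{1k}b_k$ satisfies
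\[
D_{KL}(\varphi\|g)\le\int\frac{\varphi^2}{g}-1\le Cr(\kappa).
\]
\end{lem}

\begin{proof}
The first inequality follows from $\log x\le x-1$. We have $g=E\varphi_V$ with $V$ as in \eqref{eq:V}. Put $\Delta=\|V-I\|_F$, and note that $\sum_k|b_k|^{2s}\le C\kappa^{1-s}$ for each $s\ge1$.

If $\nu>4$, take $s=2$. Otherwise take $s\in(1,\nu/2)$ with $2(s-1)>\nu/2-1$. In both cases $Ew_k^s<\infty$ and $\kappa^{2-2s}\le Cr(\kappa)$. The von Bahr--Esseen inequality, $E|\sum X_k|^s\le2\sum E|X_k|^s$ for independent centered variables, applied to each entry of $V$ gives
\begin{equation}
E\Delta^s\le C\kappa^{1-s}.
\label{eq:moment}
\end{equation}
Fix a small $\varepsilon\in(0,1/2)$. We claim that
\begin{equation}
\Pr(\Delta>u)\le C\kappa^{1-\nu/2}u^{-\nu/2}\quad(u\ge\varepsilon),\qquad
\Pr(V\not\succeq I/2)\le Ce^{-c\kappa}.
\label{eq:tails}
\end{equation}
For the first bound, delete the summands with $w_k|b_k|^2>u$. This changes $V$ with probability at most $C\kappa^{1-\nu/2}u^{-\nu/2}$, and changes its mean by at most $C\kappa^{1-\nu/2}u^{1-\nu/2}=o(1)$. Apply Rosenthal's inequality,
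\[
E\Bigl|\sum X_k\Bigr|^l\le C_l\Bigl\{\sum E|X_k|^l+\Bigl(\sum EX_k^2\Bigr)^{l/2}\Bigr\},
\]
to the centered entries of the truncated sum, with $l>\max(2,\nu/2)$. That sum deviates from its mean by more than $u/2$ with probability at most
\[
C\kappa^{1-\nu/2}u^{-\nu/2}+C(\kappa^{1-s}u^{-s})^{l/2}.
\]
The first term dominates when $l$ is large. For the second bound in \eqref{eq:tails}, choose a constant $B$ such that $\sum_k\min(w_k,B)b_kb_k^\top$ has mean $\succeq3I/4$. Then apply Hoeffding's inequality to its entries, using $\sum_k|b_k|^4\le C/\kappa$.

Write $g=g_1+g_2+g_3$ by restricting $E\varphi_V$ to the events $\{\Delta\le\varepsilon\}$, $\{\Delta>\varepsilon,\ V\succeq I/2\}$ and $\{V\not\succeq I/2\}$. Then
\[
\int\frac{\varphi^2}g-1=\int\frac{(g-\varphi)^2}{g}\le3\int\frac{(g_1-\varphi)^2}{g_1}+3\int\frac{g_2^2}{g}+Ce^{-c\kappa}.
\]
If $\varepsilon$ is small enough, then on $\{\Delta\le\varepsilon\}$ we have $\varphi_V(z)\ge c\varphi(z)e^{-|z|^2/10}$, and the first two derivatives of $\varphi_V(z)$ in $V$ are bounded by $C\varphi(z)e^{|z|^2/10}$. By \eqref{eq:moment} and $\|EV-I\|_F\le C_1/\kappa$, each of
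\[
\Pr(\Delta>\varepsilon),\qquad \|E[V-I;\Delta\le\varepsilon]\|_F,\qquad E[\Delta^2;\Delta\le\varepsilon]
\]
is at most $C\kappa^{1-s}$. Taylor expansion at $V=I$ therefore gives $|g_1-\varphi|\le C\kappa^{1-s}\varphi e^{|z|^2/10}$. Also $g_1\ge c\varphi e^{-|z|^2/10}$, so the first integral is at most $C\kappa^{2-2s}$.

For the second integral, put $y^2=\frac12(\nu/2-1)\log\kappa$. Both $\sup g_2$ and $\int g_2$ are at most $C\kappa^{1-\nu/2}$, and $g\ge ce^{-y^2}$ on $\{|z|\le y\}$. This region contributes at most $C\kappa^{\frac32(1-\nu/2)}$. With an independent $Z\sim\mathrm N(0,I)$, its complement contributes at most
\[
\int_{|z|>y}g_2\le\Pr\bigl(\Delta>\max\{\varepsilon,\ y^2/|Z|^2-1\}\bigr)\le C\kappa^{1-\nu/2}y^{-\nu}E|Z|^\nu,
\]
by \eqref{eq:tails} and $\max(\varepsilon,a-1)\ge\varepsilon a/(1+\varepsilon)$. All these terms are $O(r(\kappa))$.
\end{proof}

\subsection{Independent loading case}

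Let Assumptions~\ref{as:prior} and \ref{as:iid} hold. Write $r=r(\kappa)$ and $R=Mr$. Since $r(\cdot)$ decreases and $Mr(\kappa_0)\asymp\kappa_0$,
\begin{equation}
c\kappa\le R=o(M),\qquad r\ge cM^{-2/3},\qquad R\le C\kappa\ \text{ if }\kappa<K .
\label{eq:R}
\end{equation}

\begin{lem}\label{lem:mass}
The hypotheses of Lemma~\ref{lem:transfer} hold with this $R$.
\end{lem}

\begin{proof}
Let $\cA$ be the set of $b$ for which $(\Sigma_0^{-1/2}b_k)$ satisfies the conditions of Lemma~\ref{lem:clt}, with $C_1$ large. By independence and data processing, $D_{KL}(p_0\|p_{b,0})\le CR$ on $\cA$. It remains to show that $\Pi(\cA)\ge e^{-C\kappa}$.

The event $\tau_1,\dots,\tau_\kappa\in[\kappa,2\kappa]$ has probability at least $e^{-C\kappa}$. Indeed, this bound holds for the condition on $\tau_1$, and each later condition restricts $\delta_k$ to a subinterval of $[1/2,2]$ of length at least $1/2$. Condition on such $\tau_1,\dots,\tau_\kappa$. By Markov's inequality, $\sum_{k>\kappa}|b_k|^2\le C/\kappa$ with probability at least $1/2$. Independently, the $N\times\kappa$ matrix $X=\sqrt\kappa\,(b_1,\dots,b_\kappa)$ has Lebesgue density at least $e^{-C\kappa}$ on any set where its entries are bounded by a fixed constant.

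By the law of large numbers, $I/6\preceq XX^\top/\kappa\preceq I/2$ on at least half of the cube $[-1,1]^{N\kappa}$. By the pigeonhole principle, there is a matrix $\Gamma$ in this range such that $\|XX^\top/\kappa-\Gamma\|_F\le1/\kappa$ on a subset of the cube of volume at least $\kappa^{-C}$. Multiply this subset on the left by $\sigma^{-1}\Sigma_0^{1/2}\Gamma^{-1/2}$. The image has bounded entries and volume at least $e^{-C\kappa}$, and on it $\|\sigma^2XX^\top/\kappa-\Sigma_0\|_F\le C/\kappa$. This proves the claim.
\end{proof}

We next locate the scaled factors. Let $\mathcal U$ consist of the coordinate vectors of $\mathbb R^N$ and their pairwise sums, and put
\[
D(b)=\sum_{u\in\mathcal U}E\Bigl[\bigl(e^{-u^\top Vu/2}-e^{-u^\top\Sigma_0u/2}\bigr)^2\Bigm|b\Bigr].
\]
Let $\alpha=\nu/2$ if $\nu<6$ and $\alpha=2$ otherwise. For a constant $L_1$, define
\[
\cB=\Bigl\{b:\ D(b)\le L_1\sqrt r,\quad\sum_k|b_k|^{2\alpha}\le L_1\kappa^{1-\alpha}\Bigr\}.
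\]

\begin{lem}\label{lem:test}
There are data events $\cD_1$ with $P_0(\cD_1)\to1$ and the following property. For every $L_2$ there is $L_1$ such that $\PP(\cD_1\mid b)\le e^{-L_2R}$ for all $b\notin\cB$ and all large $M$.
\end{lem}

\begin{proof}
Call location $i$ \emph{regular} if all entries of $\hat P_i=Y_i/n_i$ are at least $M^{-1/10}$, and in that case put $\hat\psi_i=\mathcal E_T(\hat P_i)$. At a regular location,
\[
\min(1,|\hat\psi_i-\psi_i|)\le CM^{1/10}\|\hat P_i-\mathcal E_T^{-1}(\psi_i)\|_1 .
\]
Since $n_i\ge M$, for every value of $\psi_i$ we obtain
\begin{equation}
E\bigl[\min(1,|\hat\psi_i-\psi_i|);\ i\text{ regular}\bigm|\psi_i\bigr]\le CM^{-2/5}.
\label{eq:regular}
\end{equation}
Under $P_0$, with probability tending to one, all true cell probabilities exceed $e^{-C\sqrt{\log M}}$ and all empirical proportions are within $M^{-1/3}$ of them. Then every location is regular and $\max_i|\hat\psi_i-\psi_i^{(0)}|\le1$.

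\emph{A test for $D(b)$.} The function
\[
h(z)=\sum_{u\in\mathcal U}\bigl\{\cos(\sqrt2\,u^\top z)-2e^{-u^\top\Sigma_0u/2}\cos(u^\top z)+e^{-u^\top\Sigma_0u}\bigr\}
\]
is bounded and Lipschitz. The mean of $h(\psi_i-\mu)$ given $b$ is $D(b)$, and the mean of $h(\psi_i^{(0)}-\mu)$ is zero. Let $H_i=h(\hat\psi_i-\mu)$ at regular locations and $H_i=\sup h$ elsewhere, and let $\bar H$ be their average. By \eqref{eq:regular}, $\bar H=O_{P_0}(M^{-2/5})$ and $E_\PP[H_i\mid b]\ge D(b)-CM^{-2/5}$. By \eqref{eq:R}, $M^{-2/5}=o(\sqrt r)$. Hence $P_0(\bar H\le\sqrt r)\to1$, while Hoeffding's inequality gives, for $L'\ge3$,
\begin{equation}
\PP(\bar H\le\sqrt r\mid b)\le e^{-cL'^2R}\qquad\text{if }D(b)>L'\sqrt r .
\label{eq:test1}
\end{equation}

\emph{The case $\nu\ge6$.} Take $\cD_1=\{\bar H\le\sqrt r\}$. Suppose that $D(b)\le L'\sqrt r=L'/\kappa$. For a node $A$, put $\xi_k=\exp(-w_kb_k(A)^2/2)$. By independence,
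\[
D(b)\ge\Var\Bigl(\prod_k\xi_k\Bigr)\ge\Bigl(\prod_kE\xi_k\Bigr)^2\sum_k\Var(\xi_k).
\]
Since $D(b)\to0$, the product $\prod_kE\xi_k$ is bounded away from zero, and so the $b_k(A)$ are bounded. On bounded sets $\Var(\xi_k)\ge cb_k(A)^4$, because $x^{-2}\Var(e^{-xw_k/2})$ is continuous and positive for $x>0$ and has a positive limit at zero. Thus $\sum_k|b_k|^4\le CL'/\kappa$. For $L_1$ large, $b\notin\cB$ therefore implies $D(b)>L'\sqrt r$, and \eqref{eq:test1} applies.

\emph{The case $\nu<6$.} Choose $x=C\sqrt{\log\kappa}$ so that $P_0(|\psi_i^{(0)}-\mu|>x-1)\le\kappa^{-3}=o(r)$. Flag location $i$ if it is irregular or if $|\hat\psi_i-\mu|>x$. Let $\cD_1$ be the event that $\bar H\le\sqrt r$ and at most $R$ locations are flagged. Markov's inequality gives $P_0(\cD_1)\to1$.

Given $b$, flags are independent. By \eqref{eq:regular} and \eqref{eq:basic}, each has probability at least
\[
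\tfrac12\PP(|\psi_i-\mu|>x+1\mid b)\ge c\Pr\bigl(\max_kw_k|b_k|^2>(x+1)^2\bigr)\ge c\min\Bigl(1,x^{-\nu}\sum_k|b_k|^\nu\Bigr).
\]
If $\sum_k|b_k|^\nu>L_1\kappa^{1-\nu/2}$, this is at least $cL_1r$ for large $M$. The Chernoff bound then gives $\PP(\cD_1\mid b)\le e^{R-cL_1R}$. Together with \eqref{eq:test1}, this proves the lemma.
\end{proof}

Fix $q>1$ close enough to one that $q<\min(\nu/2,\,3/2,\,a_1)$ and $E\delta_2^{-q}<1$. Let $\lambda_i$ be the $i$th row of $\Lambda$, viewed as a column vector, and put
\[
Z_i=|\lambda_i|^2+|\psi_i-\mu|^2,\qquad S=\sum_kv_k .
\]
Since $E[|\psi_i-\mu|^{2q}\mid V]\le C(\tr V)^q$, Minkowski's inequality gives
\begin{equation}
E_\PP[Z_i^q\mid\tau,b]\le C\Bigl(S+\sum_k|b_k|^2\Bigr)^q,\qquad E_\PP Z_i^q\le C .
\label{eq:priormoment}
\end{equation}

Now fix $\epsilon>0$, take $\cD_0$ and $L$ from Lemma~\ref{lem:transfer}, and let $\cD=\cD_0\cap\cD_1$. Choose $L_2$ with $(1-1/q)L_2>L$, and let $\cB$ be given by Lemma~\ref{lem:test}. Constants may depend on $\epsilon$ from here on. By \eqref{eq:transfer} and H\"older's inequality,
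\begin{equation}
\max_iE_\QQ\bigl[(1+Z_i)\one_\cD\one_{\cB^c}\bigr]\to0 .
\label{eq:outside}
\end{equation}
Uniformly over $b\in\cB$,
\begin{equation}
V\to\Sigma_0\ \text{in probability},\qquad c\le\sum_k|b_k|^2\le C,\qquad\sum_k|b_k|^{2q}\le C\kappa^{1-q}.
\label{eq:good}
\end{equation}
The first assertion follows from $D(b)\to0$ and polarization. Since $\max_k|b_k|\to0$, we have
\[
-2\log E[e^{-u^\top Vu/2}\mid b]=(\sigma^2+o(1))\sum_k(u^\top b_k)^2 ,
\]
which gives the second. The third follows by interpolation between the exponents $2$ and $2\alpha$.

The next lemma passes from $b$ to the scales of the columns of $\Lambda$. Because $Y$ and $\tau$ are independent given $b$, the conditional law of $\tau$ given $b$ is the same under $\PP$ and $\QQ$.

\begin{lem}\label{lem:scales}
Uniformly over almost all $b\in\cB$ and all $\theta>0$,
\[
E[S^q\mid b]\le C,\qquad E\Bigl[\sum_kv_k\one\{v_k>\theta\}\Bigm|b\Bigr]\le C(\theta\kappa)^{1-q}+o(1).
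\]
\end{lem}

\begin{proof}
Put $x_k=\log\tau_k$, $x_0=0$, $v_0=1$, and $a_k=a_2$ for $k\ge2$. If $K$ is finite, take $J=K$ and $v_{K+1}=0$. Otherwise take any finite $J\ge2$. Let $E_J$ denote expectation given $b$ and $(\tau_k)_{k>J}$. The conditional density of $(x_1,\dots,x_J)$ is proportional to
\begin{equation}
\exp\Bigl\{\sum_{k\le\min(J+1,K)}\bigl[a_k(x_k-x_{k-1})-e^{x_k-x_{k-1}}\bigr]+\frac12\sum_{k\le J}\bigl[Nx_k-e^{x_k}|b_k|^2\bigr]\Bigr\}.
\label{eq:density}
\end{equation}
Its logarithmic derivative in $x_k$ is
\[
s_k=N/2-|b_k|^2/(2v_k)+d_k-d_{k+1},
\]
where $d_1=a_1-a_2+1-\delta_1$, $d_k=1-\delta_k$ for $2\le k\le K$, and $d_{K+1}=1-a_2$.

We will use $E_J[\partial F/\partial x_k+Fs_k]=0$ for the functions $F$ below. If $J<K$, this is valid because \eqref{eq:density} decays faster than exponentially in every direction. If $J=K$, the conditional law of the $\delta_k$ is bounded by a constant times a product of gamma laws with shapes above $N/2$. The integrands are bounded by sums of monomials in the $\delta_k$ with exponents at least $-q>-N/2$, so the identity is again valid.

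Let $f$ be nondecreasing with $0\le f(v)\le v$, and put $f_k=f(v_k)$. Since $\delta_k=v_{k-1}/v_k$, we have $(f_k-f_{k-1})d_k\ge0$ for $2\le k\le K$. Summation by parts gives, for $j\le J$,
\begin{equation}
\sum_{k=j}^Jf_k(d_k-d_{k+1})\ge f_jd_j-f_Jd_{J+1}\ge-v_{j-1}-v_{J+1}.
\label{eq:parts}
\end{equation}
For the last step, $d_j\ge-\delta_j$ by Assumption~\ref{as:prior}. Also $d_{J+1}\le1$, and $d_{J+1}>0$ only if $v_J<v_{J+1}$.

\emph{The moment bound.} Put $S_J=\sum_{k\le J}v_k$. Use $F=v_kS_J^{q-1}$, for which $\partial F/\partial x_k\ge-qF$. Summing over $k\le J$ and applying \eqref{eq:parts} with $f(v)=v$ gives
\[
(N/2-q)E_JS_J^q\le\Bigl(1+v_{J+1}+\frac12\sum_k|b_k|^2\Bigr)E_JS_J^{q-1}.
\]
By H\"older's inequality and \eqref{eq:good}, $E_JS_J^q\le C$ on $\{v_{J+1}\le1\}$. This proves the first assertion if $K$ is finite. If $K=\infty$, then $v_J\to0$ almost surely, and Fatou's lemma applied to $S_J^q\one\{v_{J+1}\le1\}$ proves it.

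\emph{The scales after the first.} Take $f(v)=\min(v,\theta^{1-q}v^q)$ and $F=f_k$, so that again $\partial F/\partial x_k\ge-qF$. Put $\chi=N/2-q>0$. Summing over $2\le k\le J$ gives
\[
\chi E_J\sum_{k=2}^Jf_k\le\frac12E_J\sum_{k=2}^J|b_k|^2\frac{f_k}{v_k}+E_Jv_1+v_{J+1}.
\]
By considering whether $|b_k|^2\le\chi v_k$, we see that $|b_k|^2f_k/v_k\le\chi f_k+C\theta^{1-q}|b_k|^{2q}$. Absorb the first term into the left side. If $K=\infty$, multiply by $\one\{v_{J+1}\le1\}$ and let $J\to\infty$ as before. With \eqref{eq:good}, this yields
\[
E\Bigl[\sum_kv_k\one\{v_k>\theta\}\Bigm|b\Bigr]\le E\Bigl[v_1+\sum_{k\ge2}f_k\Bigm|b\Bigr]\le C(\theta\kappa)^{1-q}+CE[v_1\mid b].
\]

\emph{The first scale.} It remains to prove $E[v_1\mid b]\to0$. By the moment bound, it suffices to show that $\tau_1\to\infty$ in conditional probability, uniformly on $\cB$. Shifting $x_1,\dots,x_j$ by $\log2$ in \eqref{eq:density} gives, for $j<K$,
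\begin{equation}
E\Bigl[\exp\Bigl(\frac{\delta_{j+1}}2-\tau_1-\frac12\sum_{k\le j}\tau_k|b_k|^2\Bigr)\Bigm|b\Bigr]=2^{a_2-a_1-Nj/2}.
\label{eq:double}
\end{equation}
Fix $B_1$ and $\varepsilon>0$, and choose $j_0$ with $2^{a_2-a_1-Nj_0/2}e^{B_1+1}\le\varepsilon$. For large $M$ we have $j_0<K$ and $\max_k|b_k|\le1$. By \eqref{eq:double} and Markov's inequality, we can successively choose constants $B_2,\dots,B_{j_0}$, independent of $M$ and $b$, such that
\[
\PP(\tau_1\le B_1,\dots,\tau_j\le B_j,\ \tau_{j+1}>B_{j+1}\mid b)\le\varepsilon/j_0\qquad(j<j_0).
\]
For large $M$ we also have $\sum_{k\le j_0}B_k|b_k|^2\le2$. Then \eqref{eq:double} with $j=j_0$ gives $\PP(\tau_k\le B_k\text{ for all }k\le j_0\mid b)\le\varepsilon$. Hence $\PP(\tau_1\le B_1\mid b)\le2\varepsilon$, as required.
\end{proof}

We also need to exclude a few very large rows.

\begin{lem}\label{lem:rows}
$\displaystyle\lim_{B\to\infty}\limsup_{M\to\infty}\max_iE_\QQ[Z_i\one\{Z_i>B\}\one_\cD]=0$.
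\end{lem}

\begin{proof}
Put $s=\sqrt q$ and $s'=s/(s-1)$. By \eqref{eq:outside}, it suffices to show $E_\QQ[Z_i^s\one_\cB]\le C$. Fix the data $Y_{-i}$ at the other locations, and let $\bar\PP=\PP(\cdot\mid Y_{-i},\,b\in\cB)$. Given $b$, the triple $(\tau,t_{i\cdot},Y_i)$ has the same law under $\bar\PP$ as under $\PP$. Thus $E_{\bar\PP}Z_i^q\le C$, by \eqref{eq:priormoment}, \eqref{eq:good} and Lemma~\ref{lem:scales}.

Let $p_{0i}$ and $\bar p$ be the mass functions of $Y_i$ under $P_0$ and $\bar\PP$. Conditioning the posterior on $\cB$ can only increase the mean of $Z_i^s\one_\cB$, and $Y_i$ is independent of $Y_{-i}$ under $P_0$. Therefore
\[
E_\QQ[Z_i^s\one_\cB\mid Y_{-i}]\le E_{\bar\PP}\Bigl[Z_i^s\,\frac{p_{0i}(Y_i)}{\bar p(Y_i)}\Bigr]\le C\Bigl(\sum_yp_{0i}(y)^{s'}\bar p(y)^{1-s'}\Bigr)^{1/s'}.
\]
By data processing, the sum is at most $\int\varphi_{\Sigma_0}^{s'}\bar g^{\,1-s'}$, where $\bar g$ is the density of $\psi_i-\mu$ under $\bar\PP$. Fix $0<\varepsilon<1/s'$. By \eqref{eq:good}, for every $b\in\cB$ we have $(1-\varepsilon)\Sigma_0\preceq V\preceq2\Sigma_0$ with probability at least $1/2$. Hence $\bar g\ge c\varphi_{(1-\varepsilon)\Sigma_0}$. The integral is bounded, because $s'>(s'-1)/(1-\varepsilon)$.
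\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:transfer} and $R=o(M)$, any event of $\PP$-probability at most $e^{-cM}$ has $\QQ$-probability $o(1)$ on $\cD$.

\emph{Step 1: the tail of the spectrum.} If $\kappa=K$, put $J=K$. Otherwise $R\le C\kappa$, and we put $J=\min(K,\lceil L_3\kappa\rceil)$ with $L_3$ large. In either case, \eqref{eq:basic} and \eqref{eq:transfer} give
\begin{equation}
E_\QQ\Bigl[\one_\cD\sum_{k>J}\bigl(M^{-1}|\Lambda_{\cdot k}|^2+|b_k|^2\bigr)\Bigr]\to0 .
\label{eq:step1}
\end{equation}
By the Eckart--Young theorem, $\sum_{j>J}\ell_j\le\sum_{k>J}|\Lambda_{\cdot k}|^2$. Hence $\one_\cD\sum_{j>J}\bar\ell_j=o_{P_0}(M)$.

\emph{Step 2: the trace.} The inequalities in this step hold on $\cD$ outside an event of $\QQ$-probability $o(1)$. By \eqref{eq:outside}, \eqref{eq:good} and \eqref{eq:step1},
\[
c\le\sum_{k\le J}|b_k|^2\le\Bigl(\sum_{k\le J}|b_k|\Bigr)^{\frac{2q-2}{2q-1}}\bigl(C\kappa^{1-q}\bigr)^{\frac1{2q-1}} .
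\]
By the Cauchy--Schwarz inequality it follows that
\[
c\kappa\le\Bigl(\sum_{k\le J}|b_k|\Bigr)^2\le S\sum_{k\le J}|\eta_k|^2 .
\]
We claim that $\sum_{k\le J}|\eta_k|^2\le C\kappa$. If $\kappa<K$, this follows from the chi-squared tail bound, \eqref{eq:transfer} and $R\le C\kappa$. If $\kappa=K$, consider $\delta_1+\frac12\sum_{k\le K}|\eta_k|^2$. Under $\PP$ it is $\mathrm{Gamma}(a_1+NK/2,1)$, and it is independent of the ratios $\eta_k/\sqrt{\delta_1}$ together with $\delta_2,\dots,\delta_K$. It is therefore independent of $b$ and has the same law under $\QQ$, which proves the claim. Consequently $S\ge c$.

Under $\PP$, given $\tau$, the variables $|\lambda_i|^2/S$ are i.i.d.\ with mean $\sigma^2>1$ and bounded $q$th moment. By H\"older's inequality each exceeds $1/2$ with probability at least $c$, so $\PP(\|\Lambda\|_F^2<cMS)\le e^{-cM}$. Thus $\|\Lambda\|_F^2\ge cM$. Taking posterior means, for some $c_1>0$,
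\begin{equation}
P_0\Bigl(\cD\cap\Bigl\{\sum_j\bar\ell_j<c_1M\Bigr\}\Bigr)\to0 .
\label{eq:step2}
\end{equation}

\emph{Step 3: the leading eigenvalues.} Let $1\le m=o(\kappa)$. For a symmetric Hilbert--Schmidt operator $X$, let $\Top_m(X)$ be the supremum of $\tr(PX)$ over orthogonal projections $P$ of rank at most $m$. This function is monotone and subadditive, and it is at most $\sqrt m\|X\|_F$. For a constant $B$,
\[
\sum_{j\le m}\ell_j\le F_B+\sum_iZ_i\one\{Z_i>B\},\qquad
F_B=\Top_m\Bigl(\sum_i\lambda_i\lambda_i^\top\one\{|\lambda_i|^2\le B\}\Bigr).
\]
Under $\PP$, given $\tau$, the summands in $F_B$ are independent, have norm at most $B$, and have mean $\preceq\sigma^2\mathrm{diag}(v)$. So
\[
E_\PP[F_B\mid\tau]\le M\sigma^2\Top_m(\mathrm{diag}(v))+B\sqrt{mM}.
\]
Changing one row changes $F_B$ by at most $B$. By McDiarmid's inequality, for fixed $\varepsilon>0$, $F_B$ exceeds its conditional mean by $\varepsilon M$ with $\PP$-probability at most $e^{-2\varepsilon^2M/B^2}$. Since $F_B\le BM$ and $m=o(M)$, it follows from \eqref{eq:outside} that
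\[
M^{-1}E_\QQ[F_B\one_\cD]\le\sigma^2E_\QQ[\Top_m(\mathrm{diag}(v))\one_\cB]+o(1).
\]
Take $\theta=(m\kappa)^{-1/2}$, so that $m\theta\to0$ and $\theta\kappa\to\infty$. Since $\Top_m(\mathrm{diag}(v))\le m\theta+\sum_kv_k\one\{v_k>\theta\}$, Lemma~\ref{lem:scales} shows that the right side tends to zero. Letting $B\to\infty$ and using Lemma~\ref{lem:rows}, we obtain
\begin{equation}
\one_\cD\sum_{j\le m}\bar\ell_j=o_{P_0}(M).
\label{eq:step3}
\end{equation}

\emph{Conclusion.} Recall that $P_0(\cD)\ge1-\epsilon-o(1)$, where $\epsilon$ is arbitrary. Step~1 and \eqref{eq:step2} give $K^*_\gamma\le J\le C\kappa$ with probability at least $1-\epsilon-o(1)$, so $K^*_\gamma/\kappa$ is bounded in probability. Equations \eqref{eq:step2} and \eqref{eq:step3} give $\sum_{j\le m}\bar\ell_j/\sum_j\bar\ell_j\to0$ in probability for every sequence $m=o(\kappa)$. Thus $P_0(K^*_\gamma\le m)\to0$ for every such sequence, which means that $\kappa/K^*_\gamma$ is bounded in probability. The case $m=1$ is the last assertion.
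\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Let $F(z)=zz^\top\min(1,B/|z|^2)$, with $F(0)=0$. This function is bounded and continuous. By \eqref{eq:good}, $E_\PP[F(\psi_i-\mu)\mid b]\to\int F\varphi_{\Sigma_0}$ uniformly on $\cB$. Hoeffding's inequality given $b$, together with \eqref{eq:transfer} and \eqref{eq:outside}, yields
\[
E_\QQ\Bigl[\one_\cD\Bigl\|\frac1M\sum_iF(\psi_i-\mu)-\int F\varphi_{\Sigma_0}\Bigr\|_F\Bigr]\to0 .
\]
The average differs from $\Sigma_\psi$ by at most $M^{-1}\sum_iZ_i\one\{Z_i>B\}$ in norm. Letting $B\to\infty$ and using Lemma~\ref{lem:rows} gives $E_\QQ[\one_\cD\|\Sigma_\psi-\Sigma_0\|_F]\to0$. As $\epsilon$ is arbitrary, the proposition follows.
\end{proof}

\subsection{SAR loading case}

Write $G(\rho)=(I_M-\rho W)^{-1}$ and $\bar G=G(1-c_\rho)$, and let $\|\cdot\|_\infty$ be the maximum absolute row sum. For $|\rho|,|\rho'|\le1-c_\rho$,
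\begin{equation}
|G_{ij}(\rho)|\le\bar G_{ij},\quad\|\bar G\|_\infty\le c_\rho^{-1},\quad
\|G(\rho)-G(\rho')\|_\infty\le c_\rho^{-2}|\rho-\rho'|,\quad G_{ii}(\rho)\ge\tfrac12 .
\label{eq:green}
\end{equation}
The first three bounds follow from the Neumann series and the resolvent identity. For the last, let $\pi_l$ be the probability that the substochastic chain $W$ started at $i$ first returns at time $l$. Then $G_{ii}(\rho)=(1-\sum_l\pi_l\rho^l)^{-1}$, and the sum has absolute value less than one.

\begin{proof}[Proof of Theorem~\ref{thm:sar}]
In this proof, put $\kappa=\lceil(M/N)^{2/\nu}\rceil$ and $R=N\kappa\log M$. Then $\kappa\ge M^{2\zeta/\nu}$ and $R/M\asymp\kappa^{1-\nu/2}\log M\to0$.

\emph{Step 1: the hypotheses of Lemma~\ref{lem:transfer}.} Let $b_k^*=\eta^{(0)}/(\sigma\sqrt\kappa)$ for $k\le\kappa$, and $b_k^*=0$ otherwise. With $C_2=C_0+4$, put
\[
\cA=\Bigl\{\sum_k\|b_k-b_k^*\|_1\le M^{-C_2},\quad\max_{k\le\kappa}|\rho_k-\rho_0|\le M^{-C_2}\Bigr\}.
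\]
Impose the condition on $\rho$. Require also that $\tau_k\in[1,2]$ for $k\le\kappa$, that $\delta_k\in[2,3]$ for $\kappa<k\le2\kappa$, and that $\eta_k$ be coordinatewise within $M^{-C_2-3}$ of $\tau_k^{1/2}b_k^*$ for $k\le2\kappa$. These requirements have probability at least $e^{-CR}$. Given them, $\sum_{k>2\kappa}\|b_k\|_1$ has mean at most $CN2^{-\kappa/2}=o(M^{-C_2})$. Hence $\Pi(\cA)\ge e^{-CR}$.

Fix $(b,\rho)\in\cA$. Let $g$ be the prior density of $\xi_i=\sum_{k\le\kappa}t_{ik}/(\sigma\sqrt\kappa)$, and tilt the prior law of $t$ by $\prod_i\varphi(\xi_i)/g(\xi_i)$. Under the tilted law $\xi\sim\mathrm N(0,I_M)$, so we may realize the truth as $\lambda^{(0)}=G(\rho_0)\xi$. By Lemma~\ref{lem:clt} with $d=1$, the Kullback--Leibler divergence of the tilted law from the prior is at most
\[
CMr(\kappa)\le CM\kappa^{1-\nu/2}\le CN\kappa ,
\]
where we used $\nu\le6$. By the same lemma and the Cauchy--Schwarz inequality, $E|t_{ik}|\le C$ under the tilted law. Therefore \eqref{eq:green} gives
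\[
E\|\psi_i-\psi_i^{(0)}\|_1\le CM^{-C_2}(1+N\sqrt\kappa)\le CM^{2-C_2}.
\]
Each log cell probability is $1$-Lipschitz in each logit, so the divergence between the two multinomial laws at location $i$ is at most $n_i\|\psi_i-\psi_i^{(0)}\|_1$. The chain rule for $(t,Y)$ and data processing now give $D_{KL}(p_0\|p_{b,\rho})\le CN\kappa+1$.

Thus Lemma~\ref{lem:transfer} applies. Part (ii) follows from \eqref{eq:transfer} and \eqref{eq:basic}, since $R=o(M^{2/\nu}\log^2M)$ for fixed $N$.

\emph{Step 2: a test based on empty nodes.} Let $\cD_1$ be the event that both children of $A$ have positive counts at every location. By \eqref{eq:green}, $\max_i|\lambda_i^{(0)}|\le C\sqrt{\log M}$ with probability tending to one. As $A$ has bounded depth, its children then have true probabilities at least $e^{-C\sqrt{\log M}}$. Hence $P_0(\cD_1)\to1$. In the model,
\begin{equation}
\PP(\cD_1\mid\psi)\le\prod_i\min\bigl(1,M^{C_0}e^{-|\psi_i(A)|}\bigr).
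\label{eq:empty}
\end{equation}
Each factor has Lebesgue integral $x=2(1+C_0\log M)$ as a function of $\psi_i(A)$.

Condition on $(b,\rho,w)$. Let $I$ be the set of locations $j$ for which some index $k(j)$ satisfies $w_{jk(j)}^{1/2}|b_{k(j)}(A)|\ge5x$. There is a subset $I'\subset I$ with
\[
|I'|\ge c_\rho|I|/16,\qquad\sum_{j\in I'\setminus\{i\}}\bar G_{ij}\le1/4\quad(i\in I').
\]
To see this, keep each element of $I$ independently with probability $c_\rho/8$, and then delete those that violate the second condition. By \eqref{eq:green} and Markov's inequality, a kept element survives with probability at least $1/2$.

The matrix $(G_{ij}(\rho_{k(j)}))_{i,j\in I'}$ has diagonal entries at least $1/2$ and absolute off-diagonal row sums at most $1/4$. By Gershgorin's theorem, its determinant is at least $4^{-|I'|}$ in absolute value. Condition further on all the Gaussian variables $z$ except $z_{jk(j)}$, $j\in I'$. The vector $(\psi_i(A))_{i\in I'}$ then has density at most $\{4/(5x\sqrt{2\pi})\}^{|I'|}$. Since $4/(5\sqrt{2\pi})<e^{-1}$, integrating \eqref{eq:empty} gives
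\[
\PP(\cD_1\mid b,\rho,w)\le e^{-c_\rho|I|/16}.
\]
Given $(b,\rho)$, locations belong to $I$ independently. By \eqref{eq:basic},
\[
\PP(\cD_1\mid b,\rho)\le\exp\Bigl\{-cM\min\Bigl(1,x^{-\nu}\sum_k|b_k(A)|^\nu\Bigr)\Bigr\}.
\]

\emph{Step 3: conclusion.} Combining the last bound with \eqref{eq:transfer} and $R=o(M)$ gives
\[
\sum_k|b_k(A)|^\nu=O_\QQ(x^\nu R/M)=O_\QQ\bigl(\kappa^{1-\nu/2}(\log M)^{\nu+1}\bigr).
\]
By H\"older's inequality, the $m$ largest values of $b_k(A)^2$ have sum
\[
O_\QQ\bigl((m/\kappa)^{1-2/\nu}(\log M)^{2+2/\nu}\bigr).
\]
This tends to zero when $m\le\kappa(\log M)^{-\beta}$ and $\beta>(2\nu+2)/(\nu-2)$, which proves (i).
\end{proof}

\end{document}
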